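# Worst-Case Behaviour of the Monotone Single Index MLE: A Threshold at the Fourth Power

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the monotone single index model with repeated measurements, the maximum likelihood estimator (MLE) is known to do at least as well as the group means in every convex loss, once the sample is large enough for the given parameter. We determine how much of this holds uniformly. Consider Gaussian responses with a common variance at $m$ points of $\mathbb R^d$, $2\le d\le m$, with group sizes between $r$ and $(1+\varepsilon)r$, $0\le\varepsilon\le1$. Put $B=\sqrt{md}+\varepsilon m$. In the worst case over designs and means, the largest error of the MLE is of exact order $\sqrt B$ standard errors, and for $p\ge2$ its $p$-th power risk is of exact order $1+B^{p/2}/m$ times that of the group means. For equal group sizes and $2\le p<4$, this ratio tends to one if and only if $d=o(m^{4/p-1})$. For $p>4$ it diverges already in the plane. To place the index in the identified set, the MLE needs a number of replicates proportional to $B$ in the worst case, whereas the optimal order is $\log m$. When the variance is known, a screened MLE attains that order.

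*AMS (2000) subject classification.* Primary 62G08; Secondary 62F30.

*Keywords and phrases.* Isotonic regression, Lower bounds, Maximum likelihood, Metric entropy, Set identifiability, Single index model.

## 1 Introduction

One of the main arguments for isotonic regression is that it reduces error. If $m$ means obey a known order, the isotonic fit is at least as close to them as the sample means are, in every convex loss summed over the observations (Robertson et al., 1988, Section 1.6). In the monotone single index model the order is unknown. It is induced by a linear function of the predictors and is estimated along with the means.

Balabdaoui et al. (2021) studied this model when each of finitely many design points is observed repeatedly. Their Proposition 4 states that, almost surely, every maximum likelihood index eventually lies in the identified set. Their Proposition 5 deduces that error reduction eventually holds for every convex loss. In both results the design and the means are fixed, and the sample size from which the conclusion holds is not quantified. In some of their simulations the group means are in fact the better estimator. It is therefore natural to ask how far the two propositions can be made uniform.

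For a known order, the comparison with the sample means has a long history. Lee (1981) and Kelly (1989) showed that a total order improves every coordinate in the Gaussian case. Lee (1988) and Hwang and Peddada (1994) showed that this can fail for the tree order. Such failures are limited, because under any known partial order the largest error of the fit is at most that of the sample means, which is of order $\sqrt{\log m}$ standard errors. For unknown orders, least squares has mainly been studied in quadratic loss. See Balabdaoui et al. (2019) for the single index model with continuous design, and Flammarion et al. (2019) and Pananjady and Samworth (2022) for arrays with unknown permutations. In our setting, the elementary bound for a projection on a closed set allows a largest error of $\sqrt m$ standard errors. We know of no earlier result that locates the truth between $\sqrt{\log m}$ and $\sqrt m$.

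Our main contribution is to locate it, without logarithmic gaps, for Gaussian responses, $2\le d\le m$, and group sizes within a factor two of each other. For equal group sizes the worst case is $(md)^{1/4}$. Consequently, for equal group sizes and fixed $d$, error reduction holds uniformly in risk, up to a factor $1+o(1)$, for the loss $|t|^p$ with $2\le p<4$. It fails by a polynomial factor for $p>4$. If the group sizes may differ by a fixed percentage, it fails for every $p>2$. The examples also show that the MLE can need polynomially many replicates to find the identified set, where logarithmically many suffice.

The paper is organized as follows. Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 presents the examples behind the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Model and Maximum Likelihood Estimation

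*2.1. The Model.* Let $x_1,\dots,x_m\in\mathbb R^d$ be distinct. At $x_i$ we observe $n_i$ independent $N(\mu_i,\phi)$ responses, where $\mu_i=f_0(\alpha_0^Tx_i)$, $\alpha_0$ is a unit vector, and $f_0$ is increasing (always meant in the weak sense). We assume throughout that

$$2\le d\le m,\qquad r\le n_i\le(1+\varepsilon)r,\qquad 0\le\varepsilon\le1 .$$

With $\sigma^2=\phi/r$ and $w_i=n_i/r$, the group means are

$$Y_i=\mu_i+\sigma Z_i/\sqrt{w_i},\qquad Z\sim N(0,I_m).\tag{2.1}$$

A *configuration* is a choice of design, of weights $w_i\in[1,1+\varepsilon]$, and of $\mu$ in the model. We allow real weights, although the examples use only $1$ and $1+\varepsilon$. The identified set is

$$\mathcal S_0=\{\alpha:\ \|\alpha\|=1,\ \ \alpha^Tx_i\le\alpha^Tx_j\text{ implies }\mu_i\le\mu_j\}.$$

*2.2. The MLE.* Let $\Pi$ be the set of total orders of $\{1,\dots,m\}$ induced by those $\alpha$ for which the values $\alpha^Tx_i$ are distinct. For $\pi\in\Pi$, let $\mathcal C_\pi$ be the cone of vectors that increase along $\pi$. Ties can be broken by perturbing $\alpha$, so the model is $\bigcup_{\pi\in\Pi}\mathcal C_\pi$. Put

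$$\mathrm{RSS}(\pi)=\min_{v\in\mathcal C_\pi}\sum_iw_i(Y_i-v_i)^2,$$

and denote the minimizer by $P^w_\pi Y$. We call $\pi$ *correct* if $\mu\in\mathcal C_\pi$, and *optimal* if it minimizes RSS over $\Pi$. The MLE is $\widehat\mu=P^w_{\widehat\pi}Y$ for an optimal $\widehat\pi$. Our results hold for any choice of $\widehat\pi$.

Let $\{\widehat\alpha\}$ be the set of maximum likelihood indices. Every order obtained by slightly perturbing one of them is optimal. Also, $\alpha\in\mathcal S_0$ if and only if all orders obtained by slightly perturbing $\alpha$ are correct. Hence $\{\widehat\alpha\}\subset\mathcal S_0$ if every optimal order is correct, and $\{\widehat\alpha\}\cap\mathcal S_0=\emptyset$ if none is.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_p,C_p$ depend only on $p$. The symbols $\asymp$ and $\asymp_p$ denote two-sided bounds with such constants. The results are expressed through

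$$B=\sqrt{md}+\varepsilon m .\tag{2.2}$$

## 3 Worst-Case Behaviour of the Maximum Likelihood Estimator

*3.1. Recovery of the Identified Set.* Call $\mu$ *$\Delta$-separated* if any two unequal components differ by at least $\Delta$.

THEOREM 1. *Let $\Delta>0$ and $s=r\Delta^2/\phi$.*

*(i) If $s\ge CB$, then for every configuration with $\Delta$-separated means,*
$$P(\{\widehat\alpha\}\not\subset\mathcal S_0)\le C\exp\{-c\min(s^2/m,\ s)\}.$$

*(ii) If $m\ge C$ and $s\le cB$, then for some configuration with $\Delta$-separated means,*
$$P(\{\widehat\alpha\}\cap\mathcal S_0=\emptyset)>1/3 .$$

In the worst case the MLE thus needs of order $B\phi/\Delta^2$ replicates per group.

*3.2. Comparison with the Group Means.* For an estimator $\bar\mu$, define the relative risk

$$\rho_p(\bar\mu)=\frac{E\sum_iw_i|\bar\mu_i-\mu_i|^p}{E\sum_iw_i|Y_i-\mu_i|^p}.$$

Let $\mathcal R_p(m,d,\varepsilon)$ be the supremum of $\rho_p(\widehat\mu)$ over all configurations. The model is a cone, so this quantity does not depend on $\sigma$. In particular, it does not improve with $r$. A uniform version of Proposition 5 of Balabdaoui et al. (2021) would give $\mathcal R_p\le1$.

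THEOREM 2. *With the supremum taken over all configurations,*
$$\sup E\|\widehat\mu-\mu\|_\infty\asymp\sigma\sqrt B .$$
*Moreover, for $2\le p<\infty$,*
$$\mathcal R_p(m,d,\varepsilon)\asymp_p1+\frac{B^{p/2}}m .$$

For equal group sizes this gives $\mathcal R_4\asymp d$, and $\mathcal R_p\asymp_p d^{p/4}m^{p/4-1}$ for $p>4$. Below the fourth power we can say exactly when the ratio tends to one.

THEOREM 3. *Fix $2\le p<4$, and let $m\to\infty$ with $d=d(m)$. Then*
$$\mathcal R_p(m,d,0)\to1\quad\text{if and only if}\quad d=o(m^{4/p-1}).$$
*If $d\ge m/2$, then $\liminf\mathcal R_2(m,d,0)\ge3/2$.*

*3.3. A Screened Estimator.* The polynomial losses above can be avoided without leaving the model. Suppose that $\phi$ is known, and fix $\lambda\ge4\sqrt{\log m}$. Let

$$\Pi(t)=\{\pi\in\Pi:\ Y_i-Y_j\le t\text{ whenever }i\text{ precedes }j\text{ in }\pi\},$$

and let $\widehat t$ be the smallest $t\ge\lambda\sigma$ for which $\Pi(t)$ is not empty. Let $\widetilde\pi$ minimize RSS over $\Pi(\widehat t)$. Put $\widetilde\mu=P^w_{\widetilde\pi}Y$, and let $\widetilde\alpha$ be a unit vector inducing $\widetilde\pi$.

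THEOREM 4. *For every configuration the following hold.*

*(i) $E\|\widetilde\mu-\mu\|_\infty\le C\lambda\sigma$.*

*(ii) If $\mu$ is $\Delta$-separated and $r\Delta^2/\phi>4\lambda^2$, then $P(\widetilde\alpha\notin\mathcal S_0)\le1/m$.*

*(iii) For $2\le p<\infty$,*
$$\rho_p(\widetilde\mu)^{1/p}\le1+C_p\{\lambda^{p-2}B/m+(B/m)^{1/3}\}^{1/p}.$$

*(iv) With probability at least $P(\chi^2_m\le\lambda^2/2)$, screening removes no optimal order.*

Take $\lambda=4\sqrt{\log m}$, equal group sizes and fixed $d$. The worst relative risk of $\widetilde\mu$ is then at most $1+o(1)$ for every $p\ge2$. If instead $m$ is fixed and $\lambda\to\infty$, part (iv) shows that screening preserves the limiting distribution of the MLE. The order $\log m$ in part (ii) cannot be lowered.

PROPOSITION 1. *Take $m$ distinct points on the unit circle, equal group sizes, and $r\Delta^2/\phi\le\log m$. For any estimator $\bar\alpha$, the infimum of $P(\bar\alpha\in\mathcal S_0)$ over $\Delta$-separated means in the model tends to zero as $m\to\infty$.*

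## 4 Examples

We take $\sigma=1$ and append zero coordinates to the design points where necessary. In each example the design is partitioned into *layers* $J_1,J_2,\dots$, and

$$\mu_i=jM+\theta_i\quad\text{for }i\in J_j,\tag{4.1}$$

where $M$ is large. Unless stated otherwise, $\theta_i=0$ and $w_i=1$. One layer contains a real effect of size $g>0$. The MLE will reverse this effect in order to fit the noise in the other layers.

EXAMPLE 1. Let $1\le q\le d-1$ and $k\ge1$, with $4qk\le m$. The points have the form $(j,z)\in\mathbb R\times\mathbb R^q$, where $j$ is the number of the layer.

- The first layer is $(1,0),(1,e_1),\dots,(1,e_q)$, with $\theta=-g$ at $(1,0)$.
- For each $l\le q$ there are $k$ layers of the form $\{(j,0),(j,e_l)\}$.
- The remaining layers are single points $(j,0)$.

For $q=1$, apart from the single points, this is a factorial experiment with two arms and $k+1$ doses, in which the treatment acts at one dose only. If $g=ak^{1/4}$, the probability that the MLE gives the treatment the wrong sign tends to $\Phi(-a^2/\sqrt{12})$, as $M\to\infty$ and then $k\to\infty$. This happens although the effect is many standard errors in size.

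EXAMPLE 2. Let $k=\lfloor(m-2)/3\rfloor\ge2$. The design lies in the plane.

- The first layer is $\{(0,-1),(0,1)\}$, with $\theta=g$ at $(0,1)$.
- The next layers are $\{(2j,-1),(2j,1),(2j+1,0)\}$ for $j=1,\dots,k$. The point $(2j,-1)$ has weight $1+\varepsilon$.
- Any remaining layers are the single points $(2k+2,0)$ and $(2k+3,0)$.

Here the expected RSS of three equal means depends on the position of the largest group. These small biases accumulate, much as in the incidental parameter problem of Neyman and Scott (1948).

PROPOSITION 2. *Let $m\ge C$ and $0<g^2\le cB$. For a suitable instance of Example 1 or Example 2, the means are $g$-separated and, with probability greater than $1/3$, no optimal order is correct.*

The last example concerns quadratic loss.

EXAMPLE 3. Let $k=\min(d-2,\lfloor(m-3)/2\rfloor)\ge1$, and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$.

- The first layer is $\{(1,le_0+e_l):1\le l\le k\}$.
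- The second layer is $\{(2,e_1+\dots+e_k),(2,e_0)\}$, with $\theta=g$ at $(2,e_0)$.
- The next layers are the single points $(3,e_1+\dots+e_l)$ for $l=0,\dots,k$.
- The remaining layers are the single points $(4,0),(5,0),\dots$.

PROPOSITION 3. *With $k$ as in Example 3, $\mathcal R_2(m,d,0)\ge1+(1-o(1))k/m$ as $k\to\infty$.*

## 5 Conclusions

The results of Balabdaoui et al. (2021) concern a fixed parameter, and our examples do not contradict them. They show how far those results extend uniformly. The likelihood chooses the order by adding evidence over all groups. A single large effect can therefore be outweighed by fluctuations of size $\sqrt{md}$, or by a bias of size $\varepsilon m$, coming from groups with equal means. The upper bounds show that no design does worse, up to constants.

We have treated Gaussian responses and non-random group sizes only. At the threshold $p=4$ with equal group sizes we obtain the order of the ratio, but we do not decide whether it tends to one for small fixed $d$.

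## Appendix

Throughout, $\sigma=1$. We write $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean norm and distance, and $\|v\|_{p,w}^p=\sum_iw_i|v_i|^p$. The unweighted projection on $\mathcal C_\pi$ is $P_\pi$.

### A Standard Facts

(F1) Let $P$ be the projection on a closed convex cone $\mathcal C$ with polar cone $\mathcal C^\circ$. Then $y-Py\in\mathcal C^\circ$, $\langle y-Py,Py\rangle=0$ and $\|Py\|=\operatorname{dist}(y,\mathcal C^\circ)$. The gradient of $\operatorname{dist}^2(y,\mathcal C)$ is $2(y-Py)$. For the increasing cone of $\mathbb R^m$,
$$(Py)_i=\max_{u\le i}\min_{v\ge i}\bar y_{[u,v]},\qquad E\|PZ\|^2=\sum_{j\le m}1/j,$$
where the bar denotes an average (Robertson et al., 1988).

(F2) The map $P^w_\pi$ is continuous and piecewise linear, and each piece takes weighted averages over blocks. Integrating along a segment gives $P^w_\pi y-P^w_\pi y'=A(y-y')$, where $A$ is a convex combination of such averaging matrices. By Jensen's inequality, $A$ is a contraction for every $\|\cdot\|_{p,w}$ and for $\|\cdot\|_\infty$. See Yang and Barber (2019) for contraction properties of this kind.

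(F3) Let $v^\pi$ be the rearrangement of $v$ that increases along $\pi$. For $a\in\mathcal C_\pi$ we have $\|v^\pi-a\|\le\|v-a\|$, and likewise for $\|\cdot\|_\infty$.

(F4) If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(Z)\le L^2$ and $P(f(Z)-Ef(Z)\ge t)\le e^{-t^2/(2L^2)}$. For a finite set $\mathcal A\subset\mathbb R^m$ with Euclidean covering numbers $N(u)$, Dudley's bound is
$$E\max_{a\in\mathcal A}\langle a,Z\rangle\le C\int_0^\infty\sqrt{\log N(u)}\,du .$$
See Boucheron et al. (2013).

(F5) A family of sets of VC dimension at most $d$ contains a $\gamma$-net of size at most $e(d+1)(2e/\gamma)^d$ for the distance $\nu(S\triangle S')$. This holds for every probability measure $\nu$ and $0<\gamma\le1$ (Haussler, 1995).

(F6) Let $f_1,\dots,f_N$ be continuously differentiable, with gradients of at most linear growth, and let $Z'$ be an independent copy of $Z$. Then
$$E\max_j\{Ef_j(Z)-f_j(Z)\}\le2E\max_j\langle\nabla f_j(Z),Z'\rangle .$$
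This is the Maurey–Pisier inequality (Pisier, 1986), with the constant rounded up. It follows from Jensen's inequality by integrating along the quarter circle $Z\cos t+Z'\sin t$.

### B How Wrong an Optimal Order Can Be

For $\pi\in\Pi$ put
$$\delta^\pi=\mu-\mu^\pi,\qquad V(\pi)=\sum_i\psi(\delta^\pi_i),\qquad\psi(t)=\min(t^2,t^6).$$
Fix a correct order $\pi_0$. Call $\pi$ *competitive* if $\mathrm{RSS}(\pi)\le\mathrm{RSS}(\pi_0)$, and let $V^*$ be the maximum of $V$ over the competitive orders. The aim of this section is the following bound.

PROPOSITION 4. *There is an absolute constant $C_0\ge1$ such that, for every configuration and every $s\ge C_0B$,*
$$P(V^*>s)\le C\exp\{-c\min(s^2/m,\ s)\}.$$

We first study the unweighted criterion. Write
$$L_\pi=\operatorname{dist}^2(\mu+Z,\mathcal C_\pi),\qquad F_\pi=EL_\pi .$$
Lemma 1 bounds its mean from below. Lemmas 2 and 3 bound its fluctuations.

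LEMMA 1. *For every $\pi$, $F_\pi-F_{\pi_0}\ge c_1V(\pi)$, where $c_1>0$ is absolute.*

*Proof.* Relabel the points so that $\pi$ is the natural order, with cone $\mathcal C$ and projection $P$. Write $\mu^*=\mu^\pi$. The coordinates of $Z$ are exchangeable, so $F_{\pi_0}=E\operatorname{dist}^2(\mu^*+Z,\mathcal C)$. Since $\|\mu\|=\|\mu^*\|$, (F1) gives
$$F_\pi-F_{\pi_0}=E\|P(\mu^*+Z)\|^2-E\|P(\mu+Z)\|^2 .\tag{B.1}$$

*Step 1: a matching of inverted pairs.* Put $g_{ij}=\min(\mu_i-\mu_j,\ \mu_j^*-\mu_i^*)$. Note that $g_{ij}>0$ implies $i<j$. Go through the pairs with $g_{ij}>0$ in decreasing order of $g_{ij}$, and keep a pair if it is disjoint from those already kept. Call the resulting matching $\mathcal M$. Let $h_i$ be the value of $g$ on the kept pair containing $i$, or zero if there is none. Then $g_{ij}\le\max(h_i,h_j)$ for all $i,j$. We claim that
$$V(\pi)\le C\sum_{(i,j)\in\mathcal M}\psi(g_{ij}).\tag{B.2}$$

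For real $t$, the sets
$$U_t=\{i:\mu_i^*\le t<\mu_i\},\qquad W_t=\{j:\mu_j\le t<\mu_j^*\}$$
have the same size, because $\mu^*$ is a rearrangement of $\mu$. Let $\ell_i(t)$ be the distance from $t$ to the nearer of $\mu_i$ and $\mu_i^*$. For $i\in U_t$ and $j\in W_t$,
$$\ell_i(t)+\ell_j(t)\le g_{ij}\le\max(h_i,h_j).$$
Pair $U_t$ with $W_t$ by any bijection, and charge each pair to its member with the larger $h$. With $\varphi(u)=\min(u,u^5)$, this gives
$$\sum_{i\in U_t\cup W_t}\varphi(\ell_i(t))\le2\sum_{i\in U_t\cup W_t}\varphi(h_i)\,1\{\ell_i(t)\le h_i\}.$$
Now integrate over $t$. On the left, index $i$ contributes at least $(|\delta_i^\pi|/2)\,\varphi(|\delta_i^\pi|/4)\ge c\psi(\delta_i^\pi)$. On the right it contributes at most $4h_i\varphi(h_i)=4\psi(h_i)$. This proves Eq. B.2.

*Step 2: the expected fit separates unequal means.* Let $b=EP(\mu^*+Z)$. We claim that, for an absolute $c_0\in(0,1]$,
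$$b_j-b_i\ge c_0\min(g,g^3)\quad\text{whenever }\mu_j^*-\mu_i^*\ge g>0.\tag{B.3}$$
The difference of the two fitted values is non-negative. By the max-min formula it is also at least
$$g+\min_{v\ge j}\bar Z_{[j,v]}-\max_{u\le i}\bar Z_{[u,i]},$$
and the two random terms are independent because $i<j$.

Let $S_n$ be a standard Gaussian random walk and let $x>0$. The martingale $e^{2x(S_n-nx)}$ shows that $P(S_n>nx+1\text{ for some }n)\le e^{-2x}$. Requiring the first step to be at most $-1$, we obtain
$$P(S_n\le nx\text{ for all }n\ge1)\ge\Phi(-1)(1-e^{-2x}).$$
Taking $x=g/4$ yields $b_j-b_i\ge(g/2)\Phi(-1)^2(1-e^{-g/2})^2$, which implies Eq. B.3.

*Step 3: comparison.* Put
$$v=\sum_{(i,j)\in\mathcal M}a_{ij}(e_i-e_j),\qquad a_{ij}=\tfrac12c_0\min(g_{ij},g_{ij}^3).$$
Let $\mu'$ be obtained from $\mu$ by exchanging the two entries of every pair in $\mathcal M$. Then
$$\mu-\mu^*-v=(\mu'-\mu^*)+\sum_{\mathcal M}(\mu_i-\mu_j-a_{ij})(e_i-e_j).$$
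The first term lies in $\mathcal C^\circ$ by the rearrangement inequality. The others do too, since $i<j$ and $a_{ij}\le\mu_i-\mu_j$. Adding $\mu^*+Z-P(\mu^*+Z)\in\mathcal C^\circ$, we find that $\mu+Z-P(\mu^*+Z)-v\in\mathcal C^\circ$. By (F1),
$$\|P(\mu+Z)\|\le\|P(\mu^*+Z)+v\|.$$
Together with Eqs. B.1 and B.3, this gives
$$F_\pi-F_{\pi_0}\ge-2\langle b,v\rangle-\|v\|^2=\sum_{\mathcal M}\{2a_{ij}(b_j-b_i)-2a_{ij}^2\}\ge\frac{c_0^2}2\sum_{\mathcal M}\psi(g_{ij}).$$
Eq. B.2 completes the proof. ∎

A union bound over $\Pi$ would cost a logarithmic factor in the fluctuations. We avoid it by showing that orders which agree on most of the relevant pairs have similar fits.

LEMMA 2. *Fix $y,\zeta\in\mathbb R^m$, $R,T>0$ and $\tau\ge0$. Let $\Pi'\subset\Pi$ consist of orders such that*
$$\|y-P_\pi y\|\le R,\qquad\operatorname{dist}(P_\pi y,\ \zeta+[-T,T]^m)\le\tau .$$
*For $0<\eta\le1$, the set $\{P_\pi y:\pi\in\Pi'\}$ can be covered by $(C/\eta)^{4d}$ balls of squared radius $28R(\eta T\sqrt m+\tau)$.*

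*Proof.* Let $I_t=\{i:|\zeta_i-t|\le6T\}$. Since $\int|I_t|\,dt=12Tm$, the formula
$$\nu(i,j)=\frac1{12Tm}\int\frac{1\{i,j\in I_t\}}{|I_t|}\,dt,\qquad 0/0=0,$$
defines a probability measure on ordered pairs. Identify the order induced by $\alpha$ with the set $\{(i,j):\alpha^T(x_j-x_i)>0\}$. These sets are traces of homogeneous half-spaces, so their VC dimension is at most $d$. By (F5), $\Pi'$ contains an $\eta^4$-net of size at most $(C/\eta)^{4d}$. It remains to bound $\|a-b\|$, where $a=P_\pi y$, $b=P_{\pi'}y$, and $\pi,\pi'\in\Pi'$ satisfy $\nu(\pi\triangle\pi')\le\eta^4$.

We construct a vector $a'\in\mathcal C_{\pi'}$ close to $a$. Let
$$G=\{i:|a_i-\zeta_i|\le2T,\ |b_i-\zeta_i|\le2T\}.$$
On $G$, let $a'$ be the rearrangement of $(a_i)_{i\in G}$ that increases along $\pi'$. By (F3), $|a_i'-b_i|\le4T$ on $G$. Hence $|a_i'-\zeta_i|\le6T$ and $|a_i'-a_i|\le8T$ on $G$.

The sets $\{i\in G:a_i'\le t<a_i\}$ and $\{j\in G:a_j\le t<a_j'\}$ have a common size $k_t$, and both lie in $I_t$. Each of the $k_t^2$ pairs formed from them is ordered differently by $\pi$ and $\pi'$. Thus $\int k_t^2/|I_t|\,dt\le12Tm\eta^4$, and the Cauchy–Schwarz inequality gives $\int k_t\,dt\le12Tm\eta^2$. Therefore
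$$\sum_{i\in G}(a_i-a_i')^2\le8T\sum_{i\in G}|a_i-a_i'|=16T\int k_t\,dt\le192\,T^2m\eta^2 .$$

For $i\notin G$, define $a_i'$ as the maximum of $b_i-4T$ and of all $a_j'$ with $j\in G$ preceding $i$ in $\pi'$. Then $a'\in\mathcal C_{\pi'}$ and $\|a'-b\|_\infty\le4T$. Put
$$f_i=(|a_i-\zeta_i|-T)_++(|b_i-\zeta_i|-T)_+,$$
so that $\|f\|\le2\tau$. For $i\notin G$ we have $f_i>T$, and hence $|a_i-a_i'|\le f_i+6T\le7f_i$. Altogether,
$$\|a-a'\|\le14(\eta T\sqrt m+\tau).$$

By symmetry, some $b'\in\mathcal C_\pi$ satisfies the same bound for $\|b-b'\|$. Finally, (F1) gives
$$\|a-b\|^2=\langle y-b,a\rangle+\langle y-a,b\rangle\le\langle y-b,a-a'\rangle+\langle y-a,b-b'\rangle\le28R(\eta T\sqrt m+\tau).\quad∎$$

LEMMA 3. *For $\sqrt{md}\le s\le128m$,*
$$E\max_{\pi:V(\pi)\le s}(F_\pi-L_\pi)\le C\sqrt{md}\,\Big(\frac s{\sqrt{md}}\Big)^{1/4}.$$

*Proof.* Put $y=\mu+Z$ and $\mathcal A=\{P_\pi y:V(\pi)\le s\}$. By (F6), (F1) and the symmetry of $Z'$, the left side is at most $4E\max_{a\in\mathcal A}\langle a,Z'\rangle$. We condition on $Z$ and bound the covering numbers of $\mathcal A$. Let
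$$\Lambda=1+m^{-1/4}\|Z\|_4,\qquad R=25\Lambda\sqrt m .$$

If $V(\pi)\le s$, we can write $\delta^\pi=\delta'+\delta''$ with $\|\delta'\|_\infty\le1$ and $\|\delta''\|^2\le s$. Also $\|\delta^\pi\|^2\le m+s\le144m$. Since $P_\pi\mu^\pi=\mu^\pi$, (F2) gives
$$P_\pi y-\mu=A(Z+\delta^\pi)-\delta^\pi,$$
where $A$ is a contraction in every $\ell_p$ norm. It follows that $\|P_\pi y-\mu\|\le R$, and clearly $\|y-P_\pi y\|\le\|y-\mu^\pi\|\le R$. Separating the terms in $\delta''$, we also get
$$P_\pi y-\mu=u+v,\qquad\|u\|_4\le2\Lambda m^{1/4},\qquad\|v\|\le2\sqrt s .$$

Let $H(h)$ be the logarithm of the covering number of $\mathcal A$ at radius $8R\sqrt h$. It vanishes for $h\ge1$. Put $h_1=\sqrt{s/(128m)}$.

*Coarse scales, $h_1\le h\le1$.* Take $\zeta=\mu$, $T=\Lambda/h$ and $\eta=h^2$. Since $\sum_i(|u_i|-T)_+^2\le\|u\|_4^4/T^2$, Lemma 2 applies with $\tau=4h\Lambda\sqrt m+2\sqrt s$. Then $\eta T\sqrt m+\tau\le2hR$, so
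$$H(h)\le Cd\log(e/h).$$

*Fine scales, $0<h<h_1$.* Take $T=R/\sqrt d$. For $a\in\mathcal A$, round the coordinates of $(a-\mu)/T$ towards zero. The result is an integer vector $z$ with $\|z\|_1\le\|z\|^2\le d$. There are at most $\binom{2m+d}d\le(3em/d)^d$ such vectors. For each of them apply Lemma 2 with $\zeta=\mu+Tz$, $\tau=0$ and $\eta=h\sqrt{d/m}$. This gives
$$H(h)\le Cd\log(e/h)+Cd\log(em/d).$$

Dudley's bound now yields
$$E\Big[\max_{a\in\mathcal A}\langle a,Z'\rangle\,\Big|\,Z\Big]\le CR\int_0^1\sqrt{H(h)/h}\,dh\le C\Lambda\sqrt{md}\,\Big\{1+(s/m)^{1/4}\sqrt{\log(em/d)}\Big\}.$$
To finish, use $E\Lambda\le3$ and $\sqrt{\log(em/d)}\le C(m/d)^{1/8}$. ∎

*Proof of Proposition 4.* Let $\pi$ be competitive and let $v=P_\pi^wY$. Then $\|Y-v\|^2\le\mathrm{RSS}(\pi_0)\le\|Z\|^2$, so $\|\mu-v\|\le2\|Z\|$. By (F3), $\|\delta^\pi\|\le4\|Z\|$. Hence
$$V^*\le16\|Z\|^2 .$$
By (F4), this proves the claim for $s\ge64m$. Assume from now on that $s<64m$.

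We next remove the weights. With $y=\mu+Z$ we have $\|Y-y\|\le\varepsilon\|Z\|/2$. A competitive $\pi$ satisfies
$$\operatorname{dist}(Y,\mathcal C_\pi)\le\sqrt{1+\varepsilon}\,\operatorname{dist}(Y,\mathcal C_{\pi_0})\le\operatorname{dist}(Y,\mathcal C_{\pi_0})+\varepsilon\|Z\|/2 .$$
Consider the event $\|Z\|\le2\sqrt m$, whose complement has probability at most $e^{-m/2}$. On this event, every competitive order satisfies
$$V(\pi)\le64m,\qquad\sqrt{L_\pi}\le\sqrt{L_{\pi_0}}+3\varepsilon\sqrt m .\tag{B.4}$$

Let $s\le t\le128m$, and suppose that the shell $\{\pi:t/2<V(\pi)\le t\}$ is not empty. Let $N_t$ be the minimum of $\sqrt{L_\pi}$ over the shell. It is a 1-Lipschitz function of $Z$. If $C_0$ is large enough, Lemmas 1 and 3 give
$$(EN_t)^2\ge EN_t^2-1\ge F_{\pi_0}+c_1t/2-CC_0^{-3/4}t-1\ge F_{\pi_0}+c_1t/4 .$$
Since $(E\sqrt{L_{\pi_0}})^2\le F_{\pi_0}\le m$ and $t\le128m$, it follows that
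$$E\big(N_t-\sqrt{L_{\pi_0}}\big)\ge c_2t/\sqrt m$$
for an absolute $c_2>0$. As $t\ge C_0\varepsilon m$, the right side is at least $6\varepsilon\sqrt m$ for large $C_0$. By (F4),
$$P\big(N_t\le\sqrt{L_{\pi_0}}+3\varepsilon\sqrt m\big)\le\exp\{-c_2^2t^2/(32m)\}.$$
Sum this over $t=2s,4s,\dots$ up to $128m$, and use Eq. B.4 and $s^2\ge m$. We obtain $P(V^*>s)\le e^{-m/2}+Ce^{-cs^2/m}$, which proves the claim. ∎

### C Verification of the Examples

In the setting of Eq. 4.1, call an order in $\Pi$ *layered* if it lists $J_1,J_2,\dots$ in sequence. In each example some layered order makes $\theta$ increasing within every layer, as the descriptions below show. Hence, for large $M$, the vector $\mu$ belongs to the model and is $g$-separated.

Fix $Z$ and let $M\to\infty$. The RSS of an order that is not layered tends to infinity. For a layered order, the separate isotonic fits of the layers eventually join into an increasing vector, since each lies within the range of its own data. For all large $M$, therefore:

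- the optimal orders are the layered orders that minimize the sum of the within-layer RSS, and this sum does not depend on $M$;
- the MLE is computed layer by layer, and equals $Y_i$ on layers with a single point.

We work with this limiting problem. By Fatou's lemma, lower bounds on its probabilities and risks hold for the lower limit as $M\to\infty$.

*Example 1.* Write $\alpha=(\alpha_1,\beta)$. Every generic $\beta\in\mathbb R^q$ gives a layered order when $\alpha_1$ is large. A layered order is correct if and only if all $\beta_l>0$.

In a layer $\{(j,0),(j,e_l)\}$, let $\xi=(Y_{(j,e_l)}-Y_{(j,0)})/\sqrt2$, which is standard normal. The RSS of the layer is $\xi_-^2$ if $\beta_l>0$, and $\xi_+^2$ if $\beta_l<0$. Making $\beta_l$ negative thus saves $G_l=-\sum\xi|\xi|$, where the sum runs over the $k$ layers of type $l$. The $G_l$ are independent, with mean zero and variance $3k$.

By the central limit theorem, $P(G_l\ge\sqrt k/50)\ge0.49$ for large $k$. Then at least $q/10$ of the $G_l$ reach this level with probability at least $(0.49-0.1)/0.9>0.43$. On that event,
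$$\sum_l(G_l)_+\ge q\sqrt k/500 .$$
Under any order, comparison with a constant fit bounds the RSS of the first layer by $2g^2+2\sum_{i\in J_1}Z_i^2$. By Markov's inequality this is at most $2g^2+80q$ with probability at least $0.95$.

Hence there is an absolute integer $k_0$ with the following property. If
$$k\ge k_0\quad\text{and}\quad g^2\le q\sqrt k/2000,\tag{C.1}$$
then, with probability at least $0.38$, a layered order with $\beta_l<0$ exactly when $G_l>0$ strictly beats every correct order.

For $q=1$ and $g=ak^{1/4}$, the wrong sign costs $a^2\sqrt k/2+o_P(\sqrt k)$ in the first layer. Comparing this with $G_1$ gives the limit stated in Section 4.

*Example 2.* An order is layered if and only if $\alpha_1>|\alpha_2|$. There are thus two layered orders, and the correct one has $\alpha_2>0$. It lists the weights of each triple as $(1+\varepsilon,1,1)$. The other lists them as $(1,1+\varepsilon,1)$.

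For three equal means with weights $(w_1,w_2,w_3)$, the RSS is the squared norm of the projection of a standard normal vector on a planar wedge. The angle of the wedge is $\arccos(-\varrho)$, where
$$\varrho=\sqrt{\frac{w_1w_3}{(w_1+w_2)(w_2+w_3)}},$$
because $-\varrho$ is the correlation of $Y_1-Y_2$ and $Y_2-Y_3$. The expected RSS is therefore
$$\frac12+\frac{\arccos(-\varrho)}{\pi}=1+\frac{\arcsin\varrho}{\pi}\qquad(\text{here }\pi=3.14\ldots).$$
The correct order has $\varrho\ge1/2$. The other has $\varrho=1/(2+\varepsilon)\le1/2-\varepsilon/6$.

The wrong order thus saves at least $\varepsilon/19$ per triple in expectation. These savings are independent and have bounded variance. Its cost in the first layer is at most $g^2+2\xi^2$, with $\xi$ standard normal. If $g^2\le k\varepsilon/40$, the inequalities of Chebyshev and Markov show that the wrong order is strictly better with probability at least $1-C/(\varepsilon^2m)$.

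*Proof of Proposition 2.* Let $C_1$ be a large absolute constant. If $\varepsilon m\ge C_1\sqrt{md}$, then $B\asymp\varepsilon m$ and $\varepsilon^2m\ge C_1^2$, so Example 2 applies. Otherwise $B\asymp\sqrt{md}$. In that case use Example 1 with
$$q=\min(d-1,\lfloor m/(4k_0)\rfloor),\qquad k=\lfloor m/(4q)\rfloor .$$
For $m\ge4k_0$ we have $k\ge k_0$ and $q\sqrt k\ge c\sqrt{md}$, so Eq. C.1 holds when $g^2\le cB$. ∎

*Proof of Proposition 3.* Write $\alpha=(\alpha_1,\beta_0,\dots,\beta_k)$ in Example 3. A layered order requires $\beta_1,\dots,\beta_k>0$. Every generic $\beta$ with this property gives a layered order when $\alpha_1$ is large. The order is correct if and only if $\beta_0>\beta_1+\dots+\beta_k$.

In the correct case $l\beta_0+\beta_l$ increases with $l$, so the order of the first layer is fixed. By (F1), its RSS is $k+o_P(k)$.

All incorrect layered orders have the same RSS $(g/\sqrt2+\xi)_+^2$ in the second layer, with $\xi$ standard normal. Taking $\beta_0$ near zero, we can arrange the first layer in any order, and so fit it exactly.

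Let $g^2=2\gamma k$ with $\gamma\in(0,1)$ fixed. With probability tending to one, every optimal order is incorrect and $\widehat\mu=Y$ outside the second layer. The two errors in the second layer then differ by at least $g$, so their squares add up to at least $\gamma k$. The $m-k-2$ single points always have risk one each. The total risk is therefore at least
$$(m-k-2)+(1-o(1))k+(\gamma-o(1))k .$$
Let $\gamma\uparrow1$. ∎

### D Proofs of the Results in Section 3

Apply (F2) to $Y$ and $\mu^\pi$. For any order $\pi$ this gives
$$\|P^w_\pi Y-\mu\|_{p,w}\le\|Y-\mu\|_{p,w}+2\|\delta^\pi\|_{p,w},\tag{D.1}$$
and the same holds in the supremum norm. Since $E\|Y-\mu\|_{p,w}^p\asymp_pm$, Minkowski's inequality shows that, for any random order $\pi$,
$$\rho_p(P_\pi^wY)^{1/p}\le1+C_p\big(E\|\delta^\pi\|_p^p/m\big)^{1/p}.\tag{D.2}$$
For $p\ge2$, Hölder's inequality and the definition of $V$ give
$$\sum_{|\delta_i^\pi|\le1}|\delta_i^\pi|^p\le m^{2/3}V(\pi)^{1/3},\qquad\sum_{|\delta_i^\pi|>1}|\delta_i^\pi|^p\le\min\big\{V(\pi)^{p/2},\ \|\delta^\pi\|_\infty^{p-2}V(\pi)\big\}.\tag{D.3}$$
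Finally, since $B\ge\sqrt m$, integrating the bound of Proposition 4 gives
$$E(V^*)^a\le C_aB^a\quad\text{for every }a>0.\tag{D.4}$$

*Proof of Theorem 1.* Here $s=\Delta^2$. In part (i) we have $s\ge1$. If $\pi$ is incorrect, at least two coordinates of $\delta^\pi$ are at least $\Delta$ in absolute value, so $V(\pi)\ge2s$. Optimal orders are competitive, so Proposition 4 gives the claim. Part (ii) is Proposition 2 with $g=\Delta$. ∎

*Proof of Theorem 2.* By Eq. D.1,
$$\|\widehat\mu-\mu\|_\infty\le\|Z\|_\infty+2+2\sqrt{V^*},$$
whose expectation is at most $C\sqrt B$. By Eqs. D.2–D.4,
$$\mathcal R_p^{1/p}\le1+C_p\{B^{p/2}/m+(B/m)^{1/3}\}^{1/p}.\tag{D.5}$$
Since $B\le2m$, the upper bounds follow.

For the lower bounds, first take collinear design points, each forming its own layer. This shows that $\mathcal R_p\ge1$ and $\sup E\|\widehat\mu-\mu\|_\infty\ge E|Z_1|$, which settles the case of bounded $m$. For large $m$, use Proposition 2 with $g^2=cB$. An incorrect optimal order forces $\widehat\mu_i\le\widehat\mu_j$ for some pair with $\mu_i\ge\mu_j+g$. Thus $\|\widehat\mu-\mu\|_\infty\ge g/2$ with probability greater than $1/3$. This gives the bound in the supremum norm, and also $\mathcal R_p\ge c_pB^{p/2}/m$. ∎

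*Proof of Theorem 3.* If $d=o(m^{4/p-1})$, then $B^{p/2}/m\to0$ and $B/m\to0$. Eq. D.5 and $\mathcal R_p\ge1$ give $\mathcal R_p\to1$.

For $p=2$, the converse and the bound $3/2$ follow from Proposition 3.

Let $2<p<4$, and suppose that $d/m^{4/p-1}$ is bounded away from zero along a subsequence. Use Example 1 with
$$q=\min(d-1,\lfloor m^{4/p-1}\rfloor),\qquad Q=q^{p/(4-p)},\qquad k=\lfloor\gamma Q/q\rfloor,\qquad g^2=q\sqrt k/2000,$$
where $\gamma\in(0,1/4]$ is fixed. Along the subsequence, $Q\le m$, the ratio $Q/m$ is bounded away from zero, and $k\to\infty$. In particular $4qk\le m$, and Eq. C.1 eventually holds.

All but at most $4qk$ points form layers of their own, where the MLE agrees with $Y$. The excess of the risk of the MLE over that of $Y$ is therefore at least
$$\tfrac13(g/2)^p-4qk\,E|Z_1|^p\ge(c_p\gamma^{p/4}-C_p\gamma)\,Q .$$
Since $p<4$, the coefficient of $Q$ is positive for small $\gamma$. Hence $\mathcal R_p$ does not tend to one. ∎

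*Proof of Theorem 4.* We have $\pi_0\in\Pi(2\|Z\|_\infty)$, so $\widehat t\le\max(\lambda,2\|Z\|_\infty)$. Put $D=\widehat t+2\|Z\|_\infty$. Whenever $i$ precedes $j$ in $\widetilde\pi$, we have $\mu_i-\mu_j\le D$.

If $i$ has position $k$ in $\widetilde\pi$, then at least $k$ means are at most $\mu_i+D$, and at least $m-k+1$ means are at least $\mu_i-D$. Hence $\|\delta^{\widetilde\pi}\|_\infty\le D$. Part (i) now follows from Eq. D.1.

Let $\mathcal E=\{\|Z\|_\infty\le\lambda/2\}$. Then $P(\mathcal E^c)\le me^{-\lambda^2/8}\le1/m$. On $\mathcal E$ we have $D\le2\lambda$, so $\widetilde\pi$ is correct if $\Delta>2\lambda$. This proves (ii).

On $\mathcal E$ we also have $\pi_0\in\Pi(\widehat t)$, so $\widetilde\pi$ is competitive. By Eqs. D.3 and D.4,
$$E\big[\|\delta^{\widetilde\pi}\|_p^p1_{\mathcal E}\big]\le C_p(\lambda^{p-2}B+m^{2/3}B^{1/3}).$$
Off $\mathcal E$ we have $D\le4\|Z\|_\infty$, so
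$$E\big[\|\delta^{\widetilde\pi}\|_p^p1_{\mathcal E^c}\big]\le4^pm^2E\big[|Z_1|^p1\{|Z_1|>2\sqrt{\log m}\}\big]\le C_p(\log m)^{p/2}\le C_p\lambda^{p-2}B .$$
Eq. D.2 gives (iii).

Finally, an order outside $\Pi(\lambda)$ has RSS greater than $\lambda^2/2$, while an optimal order has RSS at most $\|Z\|^2$. This proves (iv). ∎

*Proof of Proposition 1.* Each vector $\Delta e_j$ belongs to the model, with index $x_j$. The corresponding identified sets are disjoint, so an estimator that falls in the right one determines $j$. Under the uniform prior on $j$, the best guess is the position of the largest $Y_i$. It succeeds with probability $P(\Delta+Z_1\ge\max_{j\ge2}Z_j)$. This tends to zero, because $\Delta\le\sqrt{\log m}$ and $\max_{j\ge2}Z_j/\sqrt{2\log m}\to1$ in probability. ∎
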